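# Balanced Co-Occurring Directions: Optimal Tail Bounds for Approximate Matrix Multiply

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce *balanced co-occurring directions*, a deterministic one-pass algorithm for approximate matrix multiplication (AMM). With $\ell$ columns it approximates $XY^\top$ to spectral error $2\|X-X_k\|_F\|Y-Y_k\|_F/(\ell-4k)$, simultaneously for all $k<\ell/4$. This is one case of an inequality that also contains the bounds of Mroueh, Marcheret and Goel and of Luo, Chen, Xie and Ye, and whose constant is optimal for a given output rank. We also determine when the original co-occurring directions algorithm has such a guarantee: on streams of length $n$, a sketch length of order $k\log(n/\ell)$ is necessary and sufficient.

## 1 Introduction

Paired data, such as images and their captions, can be arranged in two matrices $X\in\mathbb R^{m_x\times n}$ and $Y\in\mathbb R^{m_y\times n}$. Partial least squares and canonical correlation analysis start from the product $XY^\top$. In streaming AMM the column pairs are seen once, and one maintains $B_X,B_Y$ with at most $\ell\ll n$ columns such that $B_XB_Y^\top$ is close to $XY^\top$.

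Sampling and random projections give errors of order $1/\sqrt\ell$ [DKM06, Sar06, CNW16]. For $X=Y$, *frequent directions* (FD) [Lib13] gives order $1/\ell$. Moreover, its error does not depend on the leading singular values. Write $\tau_k(X)=\|X-X_k\|_F$, where $X_k$ is a best rank-$k$ approximation of $X$. Then [GP14, GLPW16]
$$\|XX^\top-B_XB_X^\top\|\le \frac{2\,\tau_k(X)^2}{\ell-2k},\qquad k<\ell/2. \tag{1}$$
Running FD on the concatenation $[X;Y]$ is known as FD-AMM [YLZ16]. It approximates $XY^\top$ within $2\tau_k([X;Y])^2/(\ell-2k)$, a quantity dominated by the noisier of the two views.

Mroueh, Marcheret and Goel [MMG17] introduced *co-occurring directions* (COD) and bounded its error by $2\|X\|_F\|Y\|_F/\ell$. They asked for an analogue of (1) reflecting the low rank structure of the product or of the individual matrices. For the product, Luo, Chen, Xie and Ye [LCXY21] obtained
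$$\|XY^\top-B_XB_Y^\top\|\le \frac{2\big(\|X\|_F\|Y\|_F-\sum_{i\le r}\sigma_i(XY^\top)\big)}{\ell-2r},\qquad r<\ell/2. \tag{2}$$
To our knowledge this is the best bound available for COD. Its numerator is small only when the strong components of the two views are almost perfectly correlated. It can be close to $2\|X\|_F\|Y\|_F$ even when both matrices are arbitrarily close to rank one.

In this paper we answer the question for the individual matrices. Our algorithm uses the same space as COD, satisfies (2), and also satisfies
$$\|XY^\top-B_XB_Y^\top\|\le \frac{2\,\tau_k(X)\,\tau_k(Y)}{\ell-4k},\qquad k<\ell/4. \tag{3}$$
A change of algorithm is needed. We show that COD violates (3) by an unbounded factor, and that it recovers (3) up to a constant when $\ell$ is at least of order $k\log(n/\ell)$.

Section 2 recalls COD, presents the new algorithm and states the results. Section 3 contains the proofs. Section 4 reviews related work, and Section 5 compares the bounds on examples.

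**Notation.** The columns of $X,Y$ are $x_i,y_i$. Singular values $\sigma_i$ are in decreasing order and padded with zeros. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|M\|_{(r)}=\sum_{i\le r}\sigma_i(M)$. Projections are orthogonal, and the *corank* of a projection is the dimension of its kernel. Thus $\tau_k(X)$ is the minimum of $\|PX\|_F$ over projections $P$ of corank at most $k$. Logarithms are natural. We assume $n\ge\ell$, work in exact arithmetic, and charge $O(\ell^3)$ for an $\ell\times\ell$ eigendecomposition.

## 2 Sketching from Norms to Tails

### 2.1 Correlation Sketching: Co-Occurring Directions

The following description suffices for our purposes. In [MMG17] the SVD is obtained from QR factorizations, without forming the product.

> **Algorithm 1: Co-Occurring Directions** ($\ell$ even)
>
> Start with empty $B_X,B_Y$. For $i=1,\dots,n$:
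> 1. Append $x_i$ to $B_X$ and $y_i$ to $B_Y$.
> 2. If there are $\ell$ columns, write $B_XB_Y^\top=U\Sigma V^\top$ and put $\delta=\sigma_{\ell/2}(\Sigma)$ and $\tilde\Sigma=\max(\Sigma-\delta I,0)$. Set $B_X\gets U\tilde\Sigma^{1/2}$ and $B_Y\gets V\tilde\Sigma^{1/2}$, and delete the zero columns.

**Theorem 1** ([MMG17] for $r=0$, [LCXY21] in general). *The output of Algorithm 1 satisfies (2).*

### 2.2 Tail Sketching: Balanced Co-Occurring Directions

Multiplying one view by $\sqrt\alpha$ and dividing the other by $\sqrt\alpha$ leaves their product unchanged. It does change how an FD step on the concatenation divides its shrinkage between the views. We choose $\alpha$ afresh at each step so that each view receives a prescribed share.

Fix integers $1\le h\le\ell$ and reals $p,q>0$ with $p+q\le h$. The *default parameters*, for even $\ell\ge4$, are
$$h=\ell/2+1,\qquad p=q=\ell/4.$$

**Definition 1 (Balanced scale).** Let $C_X,C_Y$ have the same number of columns and ranks at least $h$. For $\alpha>0$ let $(\lambda_i,v_i)$ be orthonormal eigenpairs, in decreasing order, of
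$$H_\alpha=\alpha\, C_X^\top C_X+\alpha^{-1}C_Y^\top C_Y.$$
Put $\delta_\alpha=\lambda_h>0$ and
$$w_x(\alpha)=\sum_i\frac{\alpha\|C_Xv_i\|^2}{\max(\lambda_i,\delta_\alpha)},\qquad w_y(\alpha)=\sum_i\frac{\alpha^{-1}\|C_Yv_i\|^2}{\max(\lambda_i,\delta_\alpha)}.$$
The scale $\alpha$ is *balanced* if $w_x(\alpha)\ge p$ and $w_y(\alpha)\ge q$.

A balanced scale always exists, and bisection finds one when $p+q<h$ (Lemma 1).

> **Algorithm 2: Balanced Co-Occurring Directions**
>
> Start with empty $B_X,B_Y$ and append the pairs $(x_i,y_i)$ in turn. Whenever there are $\ell$ columns, and once more at the end, replace $(B_X,B_Y)$ by Compress$(B_X,B_Y)$.
>
> **Compress**$(C_X,C_Y)$:
> 1. If $C_X$ or $C_Y$ has rank less than $h$, let the columns of $M$ be an orthonormal basis of the row space of that matrix.
> 2. Otherwise find a balanced $\alpha$, and let $M$ have columns $\sqrt{1-\delta_\alpha/\lambda_i}\;v_i$ for $i<h$.
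> 3. Return $(C_XM,\,C_YM)$.

The output has fewer than $h$ columns. Unlike COD, the algorithm never refactors the product. It only multiplies both buffers on the right by a common contraction, and this lets us track the tail of each view separately.

#### 2.2.1 Main Results

**Theorem 2 (AMM).** *Let $(B_X,B_Y)$ be the output of Algorithm 2.*

*1) Let $j<p$ and $k<q$ be nonnegative integers, and put $d=2\sqrt{(p-j)(q-k)}$. For all projections $P,Q$ of coranks at most $j,k$ and all integers $0\le r<d$,*
$$\|XY^\top-B_XB_Y^\top\|\le\frac{\|PX\|_F\|QY\|_F-\|PXY^\top Q\|_{(r)}}{d-r}. \tag{4}$$
*In particular, with the default parameters both (2) and (3) hold.*

*2) With the default parameters the space is $O((m_x+m_y+\ell)\ell)$ and the time is*
$$O\big(n\ell(m_x+m_y)+n\ell^2\log(\ell\log\kappa)\big).$$
*Here $\kappa\ge3$ is an upper bound on $\|C_X\|_F\|C_Y\|_F/(\sigma_h(C_X)\sigma_h(C_Y))$ over the calls that reach step 2.*

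If $j+k<h$, the choice $p=(h+j-k)/2$, $q=(h-j+k)/2$ gives $d=h-j-k$. No algorithm with the same output rank does better, even with unrestricted access to the data.

**Theorem 3 (Optimality).** *Let $j+k+r<h$ and $c<1$. There are $X,Y$ and projections $P,Q$ of coranks $j,k$, with $\|PX\|_F=\tau_j(X)$ and $\|QY\|_F=\tau_k(Y)$, such that every $B$ of rank less than $h$ satisfies*
$$\|XY^\top-B\|>c\,\frac{\tau_j(X)\tau_k(Y)-\|PXY^\top Q\|_{(r)}}{h-j-k-r}.$$

**Theorem 4 (Low Rank Product Approximation).** *Run Algorithm 2 with the default parameters. Let $\Pi_U,\Pi_V$ project onto the top $s$ left and right singular vectors of $B_XB_Y^\top$. Suppose that $\varepsilon>0$, $\sigma_{s+1}(XY^\top)>0$, and for some $k$*
$$\ell>4k+\frac{6\,\tau_k(X)\tau_k(Y)}{\varepsilon\,\sigma_{s+1}(XY^\top)}.$$
*Then $\|XY^\top-(\Pi_UX)(\Pi_VY)^\top\|\le(1+\varepsilon)\,\sigma_{s+1}(XY^\top)$.*

The last two results concern the unmodified algorithm of [MMG17].

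**Theorem 5 (Tail Bound for COD).** *Let $P,Q$ be projections of coranks $j,k$, let $0<\theta<1$, and put*
$$T=\sum_{i=1}^n\|Px_i\|\,\|Qy_i\|,\qquad d_\theta=(1-\theta)\frac\ell2-(j+k)\Big(1+\frac1\pi\log\frac{128\,n}{\theta^3\ell}\Big).$$
*If $d_\theta>0$, the output of Algorithm 1 has error at most $T/d_\theta$. In particular its error is at most $\tau_j(X)\tau_k(Y)/d_\theta$.*

**Theorem 6 (COD Needs the Logarithm).** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\ell=2km$ with integers $k\ge1$ and $m\ge2$, and let $0<\varepsilon\le\varepsilon_0$. There are $X,Y\in\mathbb R^{\ell\times n}$ with $n\le2\ell\varepsilon^{-\ell/k}$ on which Algorithm 1 has*
$$\|XY^\top-B_XB_Y^\top\|\ge\frac c\varepsilon\cdot\frac{\tau_k(X)\,\|Y\|_F}{\ell}>0.$$

#### 2.2.2 Discussion of Main Results

With the default parameters and $j=k$, the denominator in (4) is $\ell/2-2k-r$. The case $k=r=0$ is the main theorem of [MMG17], and the case $k=0$ is (2), both with their original constants. In general, (4) allows us to remove any $k$ directions from each view before applying (2). The algorithm does not need to know $k$, $r$ or the directions. Theorem 4 improves the corresponding result of [MMG17], which requires $\ell\ge 8\|X\|_F\|Y\|_F/(\varepsilon\sigma_{s+1}(XY^\top))$.

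To compare with FD-AMM, note that
$$2\tau_k(X)\tau_k(Y)\le\tau_k(X)^2+\tau_k(Y)^2\le\tau_k([X;Y])^2.$$
So (3) is at least as strong as the FD-AMM bound for $k\le\ell/6$, and for every $k<\ell/2$ if our sketch length is doubled. If the ratio $\tau_k(Y)/\tau_k(X)$ were known in advance, one could obtain (3) for that $k$ by rescaling the input of FD-AMM. However, this ratio depends on $k$ and on the unread part of the stream. A balanced scale depends only on the current buffer and serves all $k$ at once. Section 5 shows that (3) can beat (2) and the FD-AMM bound on the same input by an unbounded factor.

For COD, Theorem 5 with $\theta=1/2$ gives error at most $8\tau_k(X)\tau_k(Y)/\ell$ once $\ell\ge16k(1+\pi^{-1}\log(1024n/\ell))$. Conversely, take $\varepsilon$ to be a small constant in Theorem 6. A guarantee $O(\tau_k(X)\tau_k(Y)/\ell)$ on all streams of length at most $n$ then forces $\ell=\Omega(k\log(n/\ell))$.

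#### 2.2.3 Running Time Analysis and Parallelization

**Running time.** With the default parameters there are $O(n/\ell)$ calls to Compress. Forming the two Gram matrices and multiplying by $M$ costs $O((m_x+m_y)\ell^2)$ per call. The rank tests and each trial value of $\alpha$ cost $O(\ell^3)$. By Lemma 1 there are $O(\log(\ell\log\kappa))$ trials. This proves part 2 of Theorem 2. The only overhead relative to COD is the logarithmic factor on the term $n\ell^2$.

One can remove $\kappa$ at the price of a small additive error. Enter step 1 whenever $\sigma_h(C)\le\xi\|C\|_F$ for $C=C_X$ or $C=C_Y$, and let $M$ consist of the (at most) $h-1$ leading right singular vectors of $C$. Such a call still satisfies (6) and (7) below with $a=b=0$, and it changes the product by at most $\xi\|X\|_F\|Y\|_F$. Hence (3) holds with an additional term $n\xi\|X\|_F\|Y\|_F$, and for $\xi\le1/2$ we may take $\kappa=\xi^{-2}$.

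**Parallelization.** Sketches of disjoint parts of the data are merged by running Algorithm 2 on their concatenation. The proof of Theorem 2 only sums Lemma 2 over all calls to Compress. Therefore (4) holds, in terms of the original $X$ and $Y$, after any tree of merges.

## 3 Proofs

### 3.1 Balanced Co-Occurring Directions

In the setting of Definition 1, put $Z_\alpha=[\sqrt\alpha\,C_X;\,C_Y/\sqrt\alpha]$, so that $Z_\alpha^\top Z_\alpha=H_\alpha$. Put $G_\alpha=Z_\alpha Z_\alpha^\top/\delta_\alpha$ and $g(\lambda)=\min(\lambda,1)$, and let
$$E_\alpha=g(G_\alpha)=\sum_i\frac{Z_\alpha v_iv_i^\top Z_\alpha^\top}{\max(\lambda_i,\delta_\alpha)}=\begin{pmatrix}E_{xx}&E_{xy}\\E_{xy}^\top&E_{yy}\end{pmatrix}.$$
At least $h$ eigenvalues of $E_\alpha$ equal one. Hence
$$0\preceq E_\alpha\preceq I,\qquad \operatorname{Tr}E_{xx}=w_x,\qquad \operatorname{Tr}E_{yy}=w_y,\qquad w_x+w_y\ge h. \tag{5}$$

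**Lemma 1.** *Let*
$$\alpha_-=\frac{\sqrt p\,\sigma_h(C_Y)}{\|C_X\|_F},\qquad \alpha_+=\frac{\|C_Y\|_F}{\sqrt q\,\sigma_h(C_X)}.$$
*The interval $[\alpha_-,\alpha_+]$ contains a balanced scale. If $\gamma=h-p-q>0$, bisection on $\log\alpha$ finds one in $O\big(\log(2+(\ell/\gamma)\log(\alpha_+/\alpha_-))\big)$ trials.*

*Proof.* We first bound the variation of $w_x$. Let $t=|\log(\alpha'/\alpha)|$. Since $e^{-t}H_\alpha\preceq H_{\alpha'}\preceq e^tH_\alpha$, the ratio $\delta_{\alpha'}/\delta_\alpha$ lies in $[e^{-t},e^t]$. So $G_{\alpha'}=DG_\alpha D$, where $D$ multiplies each of the two blocks by a scalar in $[e^{-t},e^t]$. We restrict all these matrices to $\operatorname{range}(C_X)\oplus\operatorname{range}(C_Y)$. Each summand has dimension at most $\ell$.

Let $G_\alpha u=\lambda u$ and $G_{\alpha'}v=\mu v$. From $G_{\alpha'}D^{-1}=DG_\alpha$ we get
$$(\mu-\lambda)\,v^\top u=\lambda\,v^\top(D-I)u-\mu\,v^\top(D^{-1}-I)u.$$
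Also $v^\top(E_{\alpha'}-E_\alpha)u=(g(\mu)-g(\lambda))\,v^\top u$, and $|g(\mu)-g(\lambda)|\max(\lambda,\mu)\le|\mu-\lambda|$. Therefore
$$|v^\top(E_{\alpha'}-E_\alpha)u|\le|v^\top(D-I)u|+|v^\top(D^{-1}-I)u|.$$
Summing squares over orthonormal eigenbases gives $\|E_{\alpha'}-E_\alpha\|_F\le2\sqrt{2\ell}\,(e^t-1)$. It follows that
$$|w_x(\alpha')-w_x(\alpha)|\le3\ell(e^t-1).$$

Next, $\delta_\alpha\ge\max\big(\alpha\,\sigma_h(C_X)^2,\ \sigma_h(C_Y)^2/\alpha\big)$. Together with $w_x\le\alpha\|C_X\|_F^2/\delta_\alpha$ and $w_y\le\|C_Y\|_F^2/(\alpha\delta_\alpha)$, this gives $w_x(\alpha_-)\le p$ and $w_y(\alpha_+)\le q$. By (5), $w_x(\alpha_+)\ge h-q\ge p$. Note that $\alpha_+/\alpha_-\ge h/\sqrt{pq}\ge2$. By continuity some $\alpha\in[\alpha_-,\alpha_+]$ has $w_x=p$, and then $w_y\ge h-p\ge q$.

In the bisection, the midpoint replaces the lower endpoint if $w_x<p$. It replaces the upper endpoint if $w_y<q$. Otherwise it is balanced and we stop. At all times $w_x\le p$ at the lower endpoint and $w_x\ge p+\gamma$ at the upper one. So the logarithmic length of the interval never falls below $\log(1+\gamma/(3\ell))$, which bounds the number of halvings. ∎

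**Lemma 2.** *For each call $(B_X,B_Y)=\mathrm{Compress}(C_X,C_Y)$ there are $a,b\ge0$ such that, for all projections $P,Q$ of coranks at most $j,k$,*
$$\|PC_X\|_F^2-\|PB_X\|_F^2\ge(p-j)\,a, \tag{6}$$
$$\|QC_Y\|_F^2-\|QB_Y\|_F^2\ge(q-k)\,b, \tag{7}$$
$$\|C_XC_Y^\top-B_XB_Y^\top\|\le\tfrac12\sqrt{ab}. \tag{8}$$

*Proof.* In step 1, $MM^\top$ is a projection that fixes the rows of one of the buffers. The product is unchanged and neither norm increases, so we take $a=b=0$.

In step 2, write $\delta=\delta_\alpha$ and take $a=\delta/\alpha$ and $b=\alpha\delta$. We have
$$I-MM^\top=\sum_i\frac{\delta}{\max(\lambda_i,\delta)}\,v_iv_i^\top,$$
and so $Z_\alpha(I-MM^\top)Z_\alpha^\top=\delta E_\alpha$. Block by block, this reads
$$C_XC_X^\top-B_XB_X^\top=aE_{xx},\qquad C_YC_Y^\top-B_YB_Y^\top=bE_{yy},$$
$$C_XC_Y^\top-B_XB_Y^\top=\sqrt{ab}\,E_{xy}.$$
Since $0\preceq E_{xx}\preceq I$, we have $\operatorname{Tr}(PE_{xx})\ge w_x-j\ge p-j$. This gives (6), and (7) is symmetric. Finally, $E_{xy}$ is a block of $E_\alpha-\frac12I$, whose norm is at most $\frac12$. This gives (8). ∎

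**Proof of Theorem 2.** Let $\bar a=\sum_ta_t$ and $\bar b=\sum_tb_t$ be the sums over all calls, and let $\eta=\frac12\sqrt{\bar a\bar b}$. The final error is the sum of the changes that the calls make to the product. By (8) and Cauchy–Schwarz,
$$\|XY^\top-B_XB_Y^\top\|\le\tfrac12\sum_t\sqrt{a_tb_t}\le\eta. \tag{9}$$
Appending $x_i$ increases $\|PB_X\|_F^2$ by exactly $\|Px_i\|^2$, and likewise for $Y$. Summing (6) and (7) therefore gives
$$\|PB_X\|_F^2+(p-j)\bar a\le\|PX\|_F^2,\qquad \|QB_Y\|_F^2+(q-k)\bar b\le\|QY\|_F^2.$$
By Cauchy–Schwarz in $\mathbb R^2$,
$$\|PB_X\|_F\|QB_Y\|_F+d\,\eta\le\|PX\|_F\|QY\|_F. \tag{10}$$
On the other hand, (9) implies
$$\|PXY^\top Q\|_{(r)}\le\|PB_XB_Y^\top Q\|_*+r\eta\le\|PB_X\|_F\|QB_Y\|_F+r\eta. \tag{11}$$
Adding (10) and (11) gives
$$(d-r)\,\eta\le\|PX\|_F\|QY\|_F-\|PXY^\top Q\|_{(r)},$$
and (4) follows from (9). Part 2 was proved in Section 2.2.3. ∎

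**Proof of Theorem 3.** Let $d=h-j-k$ and $L>1$, and take
$$X=\operatorname{diag}(LI_j,\,L^{-1}I_k,\,I_d),\qquad Y=\operatorname{diag}(L^{-1}I_j,\,LI_k,\,I_d).$$
Then $XY^\top=I_h$, so every $B$ of rank less than $h$ has error at least $1$. Let $P$ remove the first block and $Q$ the second. Then $\|PX\|_F^2=\tau_j(X)^2=d+k/L^2$ and $\|QY\|_F^2=\tau_k(Y)^2=d+j/L^2$. Also $\|PXY^\top Q\|_{(r)}=r$. The fraction in the theorem tends to $1$ as $L\to\infty$. ∎

**Proof of Theorem 4.** Write $B=B_XB_Y^\top$ and $XY^\top=B+W$. Then
$$XY^\top-\Pi_UXY^\top\Pi_V=(B-\Pi_UB\Pi_V)+(W-\Pi_UW\Pi_V).$$
The first term has norm $\sigma_{s+1}(B)\le\sigma_{s+1}(XY^\top)+\|W\|$ by Weyl's inequality. The second has norm at most $2\|W\|$. By (3) and the choice of $\ell$, we have $3\|W\|\le\varepsilon\,\sigma_{s+1}(XY^\top)$. ∎

### 3.2 The Tail Bound for Co-Occurring Directions

The analysis in [MMG17] tracks the nuclear norm of the sketched product $B$. We track a smoothed nuclear norm of $PBQ$. For $0<\omega_0<\omega_1$ define
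$$f(\sigma)=\frac1\pi\int_{\omega_0}^{\omega_1}\log\Big(1+\frac{\sigma^2}{\omega^2}\Big)d\omega,\qquad \Phi(M)=\sum_if(\sigma_i(M))\ge0.$$
For $\sigma>0$,
$$f'(\sigma)=1-\tfrac2\pi\arctan(\sigma/\omega_1)-\tfrac2\pi\arctan(\omega_0/\sigma).$$
Since $f$ is increasing and $\frac2\pi\arctan z\le\min(z,\sqrt z)$ for $z\ge0$,
$$0\le f'(\sigma)\le1,\qquad f'(\sigma)\ge1-\sigma/\omega_1-\sqrt{\omega_0/\sigma}. \tag{12}$$
Mirsky's inequality [Mir60] states that $\sum_i|\sigma_i(M)-\sigma_i(M')|\le\|M-M'\|_*$. Hence $\Phi$ is 1-Lipschitz in the nuclear norm.

**Lemma 3.** *Let the coranks of $P$ and $Q$ add up to $K$. The function $M\mapsto\Phi(M)-\Phi(PMQ)$ is Lipschitz in the spectral norm with constant $\Gamma=\frac K\pi\log(\omega_1/\omega_0)$.*

*Proof.* Let $H=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$, $\Pi=\operatorname{diag}(P,Q)$ and $\mathrm i=\sqrt{-1}$. The nonzero eigenvalues of $H$ are the nonzero numbers $\pm\sigma_i(M)$, so
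$$\varphi_\omega(M):=\sum_i\log\big(1+\sigma_i(M)^2/\omega^2\big)=\log|\det(I+\mathrm iH/\omega)|.$$
Replacing $M$ by $PMQ$ replaces $H$ by $\Pi H\Pi$. Thus the derivative of $\varphi_\omega(M)-\varphi_\omega(PMQ)$ in a direction $\dot M$ is
$$\omega^{-1}\operatorname{Re}\operatorname{Tr}\big(\mathrm i(R-R_0)\dot H\big),$$
where $\|\dot H\|=\|\dot M\|$ and
$$R=(I+\mathrm iH/\omega)^{-1},\qquad R_0=\Pi(I+\mathrm i\Pi H\Pi/\omega)^{-1}\Pi.$$

For $z$ in the range of $\Pi$, both $R$ and $R_0$ send $(I+\mathrm iH/\omega)z$ to $z$. These vectors form a subspace of codimension $K$, so $R-R_0$ has rank at most $K$.

The matrix $2R-I$ is a Cayley transform and hence unitary. The matrix $2R_0-I$ is a Cayley transform on the range of $\Pi$ and equals $-I$ on its kernel, so it is unitary too. Hence $\|R-R_0\|\le1$ and $\|R-R_0\|_*\le K$.

The derivative is therefore at most $K\|\dot M\|/\omega$ in absolute value. Integrating over $\omega$ and dividing by $\pi$ proves the lemma. ∎

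**Proof of Theorem 5.** In this proof let $h=\ell/2$ and $K=j+k$, so that $K<h$. Let $\Delta=\sum_t\delta_t$ be the sum of the thresholds. There are at most $n/h$ of them. A shrinkage changes the product by at most $\delta_t$ in norm, so the error is at most $\Delta$ at all times. If $\Delta\le T/h$ we are done, since $d_\theta\le h$. Otherwise $T<h\Delta$, and we choose
$$\omega_0=\frac{\theta^2h\Delta}{16n},\qquad \omega_1=\frac{4\Delta}\theta,\qquad\text{so that}\quad \frac{\omega_1}{\omega_0}=\frac{128\,n}{\theta^3\ell}.$$

Consider a shrinkage that takes the product from $C$ to $B$ with threshold $\delta$. Let $A$ be the exact product of the columns read so far. The matrix $A-PAQ=(I-P)A+PA(I-Q)$ has rank at most $K$, so $\sum_{i>K}\sigma_i(A)\le\|PAQ\|_*\le T$. Since $\|A-C\|\le\Delta$,
$$\sum_{i=K+1}^h\sigma_i(C)\le T+h\Delta\le2h\Delta.$$
No singular value increases in the shrinkage, and the first $h$ decrease by exactly $\delta$. By (12),
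$$\Phi(C)-\Phi(B)\ge\sum_{i=K+1}^h\int_{\sigma_i(C)-\delta}^{\sigma_i(C)}f'(\sigma)\,d\sigma\ge(h-K)\delta-\frac{\theta h}2\,\delta-2h\sqrt{\omega_0\delta}.$$
Lemma 3 then gives
$$\Phi(PCQ)-\Phi(PBQ)\ge\Big(h-K-\frac{\theta h}2-\Gamma\Big)\delta-2h\sqrt{\omega_0\delta}.$$
By Cauchy–Schwarz, the last terms add up over all shrinkages to at most $2h\sqrt{\omega_0\Delta n/h}=\theta h\Delta/2$.

The quantity $\Phi(PB_XB_Y^\top Q)$ starts at zero and is nonnegative at the end. Appending $(x_i,y_i)$ increases it by at most $\|Px_i\|\|Qy_i\|$. Therefore
$$0\le T-\big((1-\theta)h-K-\Gamma\big)\Delta=T-d_\theta\Delta.$$
The last assertion of the theorem follows from $T\le\|PX\|_F\|QY\|_F$. ∎

### 3.3 The Lower Bound for Co-Occurring Directions

**Proof of Theorem 6.** We construct two matrices $C_+$ and $C_-$ such that shrinking either one almost produces the other, except in the first row. The stream alternates between them. The first row loses mass in every round, while restoring it adds nothing to the tail of $X$. All implied constants are absolute, and $\varepsilon$ is sufficiently small.

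*Step 1: the two matrices.* Put $\rho=\varepsilon^{2m-1}$. The first row of $C_\pm\in\mathbb R^{m\times m}$ is
$$\big(1,\ \mp\varepsilon,\ (\mp\varepsilon)^2,\ \dots,\ (\mp\varepsilon)^{m-1}\big).$$
For $1\le i<m$, row $i+1$ is $\varepsilon^{2i}e_i^\top\pm\rho\,e_{i+1}^\top$. Let
$$J_\pm=\operatorname{diag}(1,\pm1,\dots,\pm1),\qquad M_\pm=I\pm\varepsilon\sum_{i<m}e_ie_{i+1}^\top.$$
The first row of $J_\pm C_\pm M_\pm$ is $e_1^\top$. With the convention $e_{m+1}=0$, its row $i+1$ is
$$\pm\varepsilon^{2i}e_i^\top+(\varepsilon^{2i+1}+\rho)\,e_{i+1}^\top\pm\varepsilon\rho\,e_{i+2}^\top.$$
Let $\Lambda$ be the diagonal part of this matrix. The smallest diagonal entry is $2\rho$. Every off-diagonal entry is, in absolute value, at most $\varepsilon$ times the diagonal entry of its column. Dropping the signs from the notation, we obtain
$$JC=L\Lambda R,\qquad R=M^{-1},$$
where $L-I$ is tridiagonal with zero diagonal and entries of size at most $\varepsilon$. So $L$, $R$ and their inverses differ from $I$ by $O(\varepsilon)$ in spectral norm and by $O(\varepsilon\sqrt m)$ in Frobenius norm. In particular,
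$$\delta:=\sigma_m(C)=2\rho\,(1+O(\varepsilon)). \tag{13}$$

*Step 2: the effect of a shrinkage.* Take an SVD $JC=U\Sigma V^\top$. Then
$$U^\top L\Lambda=\Sigma V^\top R^{-1},\qquad V^\top R^\top\Lambda=\Sigma U^\top L^{-\top}.$$
Subtract these identities and put $G=U^\top-V^\top$. We get $G\Lambda+\Sigma G=\Sigma F_2-F_1\Lambda$, where
$$F_1=U^\top(L-I)-V^\top(R^\top-I),\qquad F_2=V^\top(R^{-1}-I)-U^\top(L^{-\top}-I).$$
Since $\Lambda$ and $\Sigma$ are positive diagonal matrices, $|G|\le|F_1|+|F_2|$ entrywise. Hence
$$\|UV^\top-I\|_F=\|G\|_F=O(\varepsilon\sqrt m).$$
Shrinking all singular values of $C$ by $\delta$ gives the singular matrix $S=C-\delta JUV^\top$. By (13),
$$\|S_\pm-(C_\pm-2\rho J_\pm)\|_F=O(\varepsilon\rho\sqrt m).$$
Rows $2,\dots,m$ of $C_\pm-2\rho J_\pm$ are exactly those of $C_\mp$. By Cauchy–Schwarz,
$$\sum_{i=2}^m\|e_i^\top(C_\mp-S_\pm)\|=O(\varepsilon\rho m). \tag{14}$$

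We also need one entry of $C-S$. We have $\|C-e_1e_1^\top\|=O(\varepsilon)$ and $\|C\|\ge1$. So a leading singular pair $u,v$ of $C$ satisfies $(e_1^\top u)(e_1^\top v)\ge1-O(\varepsilon)$. After a common change of sign, both vectors are within $O(\sqrt\varepsilon)$ of $e_1$. The orthogonal matrix $JUV^\top$ sends $v$ to $u$, so its $(1,1)$ entry is $1-O(\sqrt\varepsilon)$. With (13) this gives
$$(C_\pm-S_\pm)_{11}\ge\rho. \tag{15}$$

*Step 3: the stream.* Use $N=\lceil1/(\varepsilon\rho)\rceil=\lceil\varepsilon^{-\ell/k}\rceil$ rounds, with successive updates
$$I_k\otimes C_+,\quad I_k\otimes(C_--S_+),\quad I_k\otimes(C_+-S_-),\quad I_k\otimes(C_--S_+),\quad\dots$$
Each is padded with zeros to size $\ell\times\ell$. No update is zero, since $C_\pm$ is invertible and $S_\mp$ is not.

Present an update as one pair $(e_i,\ \text{row } i)$ for each nonzero row. This takes at most $km=\ell/2$ pairs, and at least $\ell/2$ columns are free at the start of a round. Split one pair into equal parts so that the buffer fills exactly at the end of the round. Then $n\le\ell N\le2\ell\varepsilon^{-\ell/k}$.

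By induction, the product before each shrinkage is $I_k\otimes C_\pm$. Its singular value of index $\ell/2=km$ is $\sigma_m(C_\pm)$, so the product afterwards is $I_k\otimes S_\pm$. The final error is the sum of the $N$ matrices $I_k\otimes(C_\pm-S_\pm)$. By (15) its norm is at least $N\rho$.

*Step 4: the tail.* Let $P$ remove the first coordinate of each of the $k$ blocks, and let $T=\sum_i\|Px_i\|\|y_i\|$. The first round contributes a positive amount, at most $k$, to $T$. By (14) each later round contributes $O(km\varepsilon\rho)$. Since $N\varepsilon\rho\ge1$, we obtain $0<T=O(\ell\varepsilon N\rho)$.

Replacing $(x_i,y_i)$ by $(c_ix_i,\,y_i/c_i)$ with $c_i>0$ changes neither $T$ nor any product computed by Algorithm 1. For each $i$, either $Px_i=x_i$ or $Px_i=0$. Scale the pairs of the first kind so that $\|x_i\|=\|y_i\|$. Scale those of the second kind so that their $\|y_i\|^2$ add up to at most $T$. Then $\tau_k(X)^2\le\|PX\|_F^2=T$ and $\|Y\|_F^2\le2T$. Hence
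$$\tau_k(X)\|Y\|_F=O(\ell\varepsilon N\rho),$$
while the error is at least $N\rho$. Finally, $\tau_k(X)>0$ because $X$ has rank $km>k$. ∎

## 4 Previous Work on Approximate Matrix Multiply

**Randomized sketches.** Column sampling [DKM06] and random projection [Sar06] give Frobenius norm guarantees. Subspace embeddings give spectral guarantees in terms of stable ranks [CNW16]. In these results the sketch length is quadratic in the inverse accuracy.

**Frequent directions and FD-AMM.** For a fixed $\alpha$, step 2 of Compress is the shrinkage of [Lib13] applied to a concatenation, as in [YLZ16]. The trace argument behind (6) and (7) comes from [GP14, GLPW16]. Centering a positive semidefinite error to gain a factor of two, as in (8), is the idea of robust FD [LCZLZ19]. What is new is the balancing condition, together with the separate accounting for the two views that it permits.

**Co-occurring directions.** The nuclear norm potential that Section 3.2 modifies is from [MMG17]. Step (11) is the Ky Fan norm argument of [LCXY21]. That paper also gives a lower bound of $\Omega(\ell(m_x+m_y))$ bits for the guarantee (2).

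**Sparse inputs and sliding windows.** COD has been accelerated for sparse matrices [LCXY21, WZ21] and extended to sliding windows [YCC25, XGZW25, YWL+26]. The error in these works is measured by $\|X\|_F\|Y\|_F$ or by the numerator of (2).

**Perturbation tools.** The entrywise estimates in Lemma 1 and in Step 2 of Section 3.3 follow the method of relative perturbation theory. The stability of the polar factor under multiplicative perturbations is due to Li [Li97], and we included its short proof for completeness. Comparing log-determinants through resolvents, as in Lemma 3, is a classical device for finite rank perturbations.

## 5 Examples

The comparisons below are exact calculations. We report no numerical experiments.

**Uncorrelated strong directions.** Fix an even $\ell\ge6$ and a power of two $n\ge2\ell$. Let $O$ be an orthogonal Hadamard matrix of order $n$. For $L>1$ put
$$X=L\operatorname{diag}(L,1,1,\dots,1)\,O,\qquad Y=L^{-1}\operatorname{diag}(1,L,1,\dots,1)\,O.$$
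Then $XY^\top=\operatorname{diag}(L,L,1,\dots,1)$, $\|X\|_F\|Y\|_F=L^2+n-1$ and $\tau_1(X)\tau_1(Y)=n-1$.

| Guarantee | Value on this input |
|---|---|
| COD [MMG17] | at least $2L^2/\ell$ |
| COD [LCXY21], best $r$ | at least $2(L-1)^2/\ell$ |
| FD-AMM, best $k$ | at least $2L^2/\ell$ |
| Inequality (3), $k=1$ | $2(n-1)/(\ell-4)$ |

For large $L$ the three earlier bounds exceed $L$, which is the error of the empty sketch. Our bound does not depend on $L$.

**Noisy low rank matrices.** In the noisy model of [MMG17], $X$ and $Y$ are matrices of rank at most $k$ plus noise terms $N_x/\zeta_x$ and $N_y/\zeta_y$. For $\ell>4k$, (3) bounds the error by
$$\frac{2\,\|N_x\|_F\|N_y\|_F}{\zeta_x\zeta_y\,(\ell-4k)}.$$
This depends on neither the strength of the two signals nor their correlation. It vanishes when either view is noiseless.

## 6 Conclusion

Balancing the shrinkage between the two views gives a deterministic, mergeable sketch whose error is governed by the product of their tails, with the best possible constant for its output rank. The original co-occurring directions algorithm attains a bound of this form only with a logarithmic overhead in the sketch length.

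Two questions remain open. The first is whether a balanced scale can be found with a constant number of eigendecompositions, which would match the running time of COD exactly. The second concerns the quantity $T$ of Theorem 5, which can be smaller than the product of the tails: is there a deterministic sketch with error $O(T/\ell)$ once $\ell$ exceeds a constant multiple of $j+k$, independently of $n$?
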